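\documentclass[11pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title[Optimal consumption under ruin constraints]{Optimal Consumption under Ruin Constraints in a Random Environment Independent of the Stock Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We maximize expected utility of consumption until death or bankruptcy, subject to an arbitrary family of upper bounds on probabilities of ruin. The market may be incomplete and the lifetime may have any distribution with finite mean. We assume that one stock has a risk premium locally bounded away from zero and is driven by a Brownian motion independent of the rest of the model. Under no-arbitrage and integrability conditions, with non-negative interest and with voluntary bankruptcy allowed, an optimal strategy exists without randomization and is unique. Neither the premium nor the independence can be dropped. In the Black--Scholes market, if the constraints exclude immediate bankruptcy, lifetime ruin occurs when the stock price first falls to a deterministic curve.
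\end{abstract}

\maketitle

\section{Introduction}

The probability of lifetime ruin is the probability that an individual runs out of money while she is alive. \cite{Y04} minimized it for a given rate of consumption. \cite{BY08} used it instead as a constraint on an investor who maximizes utility of consumption. For a Black--Scholes market, an exponential lifetime, a smooth utility function, and one constraint, their Theorem 3.1 shows that the explicit strategy of \cite{KLSS} is optimal once the penalty for bankruptcy is suitably chosen. Similar multiplier methods were applied to dividend problems by \cite{G15} and \cite{HJM}. General control problems with expectation constraints were studied by \cite{PTZ}, who prove duality in a weak formulation, and by \cite{BYao}, who prove a dynamic programming principle.

The argument of \cite{BY08} rests on closed formulas, which are lost when the hazard rate depends on age or the coefficients are random. Without them even existence is in doubt, because choosing when to go bankrupt is not a convex problem. Indeed, \cite{KW00} showed that utility maximization with discretionary stopping can fail to have a solution in a complete market. Convexity returns if the investor may play fair lotteries whose losers are ruined, but the market does not offer these lotteries.

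We show that she would never use them, provided that one stock has a risk premium locally bounded away from zero and a Brownian noise independent of everything else. Postponing a lottery by a time $\eps$ costs $O(\eps)$, while settling it by a bet on that stock earns an amount of order $\sqrt\eps$. Under the assumptions of Section 2.1, this gives existence and uniqueness of an optimal strategy for any family of ruin constraints, for instance one at every age. Mortality, interest, drift, and volatility may be random, non-Markovian, and unhedgeable. Other semimartingale assets may be traded, and the strictly concave utility function need not be differentiable. For the Black--Scholes market we also find the form of the solution under arbitrary mortality: consumption is explicit up to a constant, and ruin is a first passage through a deterministic barrier. We do not obtain a closed formula for the barrier.

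Section 2.1 describes the model, and Section 2.2 solves a convex relaxation of it. Section 3.1 contains the key step, Lemma~\ref{lem:pure}, which says that solutions of the relaxation do not randomize. In Section 3.2 we deduce the main result, Theorem~\ref{thm:main}, and give counterexamples to existence without the premium or the independence. Section 3.3 treats the Black--Scholes market (Theorem~\ref{thm:BS}) and recovers the result of \cite{BY08}.

\section{Maximizing Utility of Consumption Subject to a Family of Ruin Constraints}

We first set out the market and the constraints. We then enlarge the set of strategies so that the problem becomes concave.

\subsection{Statement of the Problem}

The \emph{environment} is a probability space $(E,\G,\P_E)$ with a right-continuous filtration $\{\G_t\}$ such that $\G_0$ is trivial. Let $(\Omega,\P)$ be the product of $E$ and Wiener space, with points $(e,z)$ and coordinate Brownian motion $Z$. The investor's information $\F_t$ is generated by $\G_t$, $\{Z_s\}_{s\le t}$, and the null sets. By independence, $\{\F_t\}$ is right-continuous and $Z$ is also a Brownian motion for $\hat\F_t:=\G\vee\F_t$. Note that $\F_0$ is trivial.

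There are a riskless asset $B_t=\exp(\int_0^t r_s\,ds)$ and a stock with
\[
dS_t=S_t\left[r_t\,dt+\sigma_t(\theta_t\,dt+dZ_t)\right].
\]
Here $r\ge0$, $\sigma>0$, and $\theta$ are $\{\G_t\}$-predictable, and almost surely
\begin{equation}\label{eq:theta}
\int_0^t(r_s+\sigma_s^2+\theta_s^2)\,ds<\infty,\qquad \inf_{s\le t}\theta_s>0,\qquad t\ge 0.
\end{equation}
There may be $d\ge0$ further assets, whose cumulative excess returns form a $\{\G_t\}$-semimartingale $R$. By independence, $[Z,R]=0$. If the investor consumes at rate $c$ and holds $\pi/\sigma$ dollars in the stock and $\eta$ dollars in the further assets, her wealth satisfies
\begin{equation}\label{eq:X}
dX_t=(r_tX_t-c_t)\,dt+\pi_t(\theta_t\,dt+dZ_t)+\eta_t\cdot dR_t,\qquad X_0=x>0.
\end{equation}
Let $\A(x)$ be the set of optional $c\ge0$ for which some predictable integrable $(\pi,\eta)$ gives $X\ge0$. We then say that $X$ \emph{finances} $c$.

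A \emph{strategy} consists of such $(c,\pi,\eta)$ and a stopping time $\tau\le\tau_0:=\inf\{t:X_t=0\}$, the time of ruin, after which consumption and trading cease. Thus the investor is ruined when her wealth vanishes, and she may also declare bankruptcy earlier; see Remark~\ref{rem:vol}.

The time of death $\tau_d>0$ is any $\G$-measurable random variable with $\E\tau_d<\infty$. The utility function $U$ is strictly increasing and strictly concave on $(0,\infty)$, and $U(0):=U(0+)\ge-\infty$. The investor maximizes
\begin{equation}\label{eq:W}
W=\E\int_0^{\tau\wedge\tau_d}U(c_t)\,dt
\end{equation}
subject to
\begin{equation}\label{eq:con}
\P(\tau<T_j)\le\varphi_j,\qquad j\in\J.
\end{equation}
The index set $\J$ is arbitrary, $\varphi_j\ge0$, and each $T_j\in[0,\tau_d]$ is $\G$-measurable. The choice $T_j=\tau_d$ bounds the probability of lifetime ruin. The choices $\tau_d\wedge t$, $t\one_{\{\tau_d\ge t\}}$, and $\tau_d\one_A$ bound the probabilities of lifetime ruin before time $t$, of reaching time $t$ alive but ruined, and of lifetime ruin in a scenario $A\in\G$.

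We make three standing assumptions.
\begin{itemize}
\item[(A1)] There is no unbounded profit with bounded risk: for each $t$, the variables $X_t$ obtained with $x=1$, $c=0$, and $X\ge0$ are bounded in probability.
\item[(A2)] $u(x):=\sup_{c\in\A(x)}\E\int_0^{\tau_d}U^+(c_t)\,dt$ is finite for $x>0$, and $u(x)/x\to0$ as $x\to\infty$.
\item[(A3)] For each $x>0$, some $c\in\A(x)$ has $\E\int_0^{\tau_d}U(c_t)\,dt>-\infty$.
\end{itemize}
Since $x\one_{[0,1)}\in\A(x)$, (A2) implies $U(c)/c\to0$. Hence, for $z>0$,
\[
\tilde U(z):=\sup_{c\ge0}\,(U(c)-zc)
\]
is attained at a unique point $I(z)$. The function $I$ is continuous and non-increasing, with $I(0+)=\infty$ and $I(\infty)=0$.

\begin{rem}\label{rem:vol}
Voluntary bankruptcy does not change the value of the problem. On $\{\tau<\infty,\ X_\tau>0\}$ the investor could instead hold the riskless asset and consume at rate $n+rX$ until her wealth vanishes at time $\tau+X_\tau/n$. This preserves \eqref{eq:con} and changes $W$ by at least
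\[
U(n)\,\E\left[(X_\tau/n)\wedge(\tau_d-\tau);\ \tau<\tau_d\right],
\]
whose lower limit as $n\to\infty$ is non-negative. The same bound shows that if $\sup U>0$, an optimal strategy has $\tau=\tau_0$ on $\{\tau<\tau_d\}$.
\end{rem}

\begin{rem}\label{rem:ass}
(A1) holds if $d=0$, (A2) holds if $U$ is bounded above, and (A3) holds if $r$ is bounded below by a positive constant. All three hold in the model of \cite{BY08}. There $d=0$, $r$ and $\theta$ are positive constants, $\tau_d$ is exponential with rate $\beta$, and $\int_1^\infty U'(c)^{-\lambda}dc<\infty$, where $\lambda<-1$ solves $\frac12\theta^2\lambda(\lambda+1)+(\beta-r)\lambda=r$. To check (A2), let
\begin{equation}\label{eq:H}
H_t=\exp\left(-\int_0^t(r_s+\tfrac12\theta_s^2)\,ds-\int_0^t\theta_s\,dZ_s\right).
\end{equation}
For every $y>0$ we have $u(x)\le xy+\E\int_0^\infty e^{-\beta t}\,\tilde U^+(ye^{\beta t}H_t)\,dt$, so it suffices that the last term be finite. The $\beta$-resolvent of the geometric Brownian motion $ye^{\beta t}H_t$ has density proportional to $z^{-\lambda-2}$ on $(0,y)$. Moreover $\tilde U(z)=\tilde U(1)+\int_z^1I(w)\,dw$, and by Fubini's theorem
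\[
\int_0^1z^{-\lambda-2}\int_z^1I(w)\,dw\,dz=\frac1{\lambda(\lambda+1)}\int_0^\infty(1\wedge U'(c))^{-\lambda}\,dc<\infty .
\]
\end{rem}

\subsection{A Relaxed Problem}

Call a strictly positive local martingale $Y$ with $Y_0=1$ a \emph{deflator} if $YX/B$ is a local martingale for every non-negative wealth process without consumption. \citet[Proposition 2.1 and Lemma 3.1 of the arXiv version]{CCFM} prove that under (A1) deflators exist and that, for optional $C\ge0$,
\begin{equation}\label{eq:budget}
C\in\A(x)\iff\E\int_0^\infty \frac{Y_tC_t}{B_t}\,dt\le x\quad\text{for every deflator }Y.
\end{equation}
If $X$ finances $C$, integration by parts shows that $YX/B+\int_0^\cdot YC/B\,dt$ and $YX/B$ are non-negative supermartingales. Therefore zero is \emph{absorbing}: $X_t>0$ implies $\inf_{s\le t}X_s>0$, and $C=0$ almost everywhere after $t$ on $\{X_t=0\}$.

A \emph{plan} with capital $x$ is a pair $(q,C)$ in which $C\in\A(x)$ and $q$ is adapted, right-continuous, non-increasing, and $[0,1]$-valued, with $q_{0-}:=1$. The process $q$ is a randomized stopping time in the sense of \cite{BC77}. One may think of $q_t$ as the solvent fraction of a population that shares the consumption $C_t$. Put $F(q,C)=qU(C/q)$ for $q>0$ and $F(0,C)=0$, and define
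\[
W(q,C)=\E\int_0^{\tau_d}F(q_t,C_t)\,dt,\qquad\psi_j(q)=1-\E\,q_{T_j-}.
\]
A strategy gives the plan $(\one_{[0,\tau)},c)$, for which these are the quantities in \eqref{eq:W} and \eqref{eq:con}.

On $[0,\infty)^2$ the function $F$ is positively homogeneous and superadditive, hence concave. It is upper semicontinuous; at $q=0$ this follows from $F(q,C)\le q\tilde U(z)+zC$ for all $z>0$. For $q\le1$, superadditivity gives $F(q,C)+(1-q)U(1)\le U(C+1)$. Thus there is a constant $K$ such that
\begin{equation}\label{eq:Fbound}
F(q,C)\le U^+(C)+K,\qquad q\le 1.
\end{equation}

Let $v(x)$ be the supremum of $W(q,C)$ over plans with capital $x$ that satisfy $\psi_j(q)\le\varphi_j$ for all $j$. A plan attaining it is called \emph{optimal}. By (A2), (A3), and \eqref{eq:Fbound}, $v$ is finite on $(0,\infty)$. It is concave, so for the given $x$ there is $L<\infty$ such that
\begin{equation}\label{eq:Lip}
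v(x+\eps)\le v(x)+L\eps,\qquad\eps\ge0.
\end{equation}

\begin{lemm}\label{lem:relaxed}
An optimal plan exists. If $\J$ is finite and $P_j\le0$ for all $j$, then $W+\sum_jP_j\psi_j$ also attains its supremum over all plans with capital $x$.
\end{lemm}

\begin{proof}
In either problem take a maximizing sequence $(q^n,C^n)$. By \eqref{eq:budget}, it is bounded in $L^1$ of the finite measure $e^{-t}(1\wedge Y_t/B_t)\,dt\,d\P$ on the optional $\sigma$-field, where $Y$ is a fixed deflator. By Koml\'os' theorem and concavity, we may pass to Ces\`aro means of a subsequence and assume that the sequence converges $dt\,d\P$-almost everywhere. The limit $C$ of $C^n$ lies in $\A(x)$ by \eqref{eq:budget} and Fatou's lemma.

Set $q_t=\lim_{s\downarrow t}\limsup_nq^n_s$. Then $(q,C)$ is a plan and $q^n\to q$ almost everywhere. Monotonicity gives $\limsup_nq^n_{T_j-}\le q_{T_j-}$, so $\psi_j(q)\le\liminf_n\psi_j(q^n)$.

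Next, $\{U^+(C^n)\}$ is uniformly integrable for the finite measure $m=\one_{\{t<\tau_d\}}dt\,d\P$, by an argument of \cite{KS03}. If it were not, then along a subsequence there would be disjoint sets $A_n$ and $\alpha>0$ with $\int_{A_n}U^+(C^n)\,dm\ge\alpha$. Since $\sum_{n\le N}C^n\in\A(Nx)$, we would get $u(Nx)\ge N\alpha$, contrary to (A2). Now \eqref{eq:Fbound}, upper semicontinuity, and Fatou's lemma give $W(q,C)\ge\limsup_nW(q^n,C^n)$.
\end{proof}

\section{Main Results}

We show that every optimal plan comes from a strategy, and we deduce existence, uniqueness, and the multiplier rule. We then specialize to constant coefficients.

\subsection{Optimal Plans Do Not Randomize}

The first lemma says that a solvent investor has positive wealth. No Inada condition is needed.

\begin{lemm}\label{lem:pos}
Let $(q,C)$ be an optimal plan, and let $X$ finance $C$ from $x$. Almost surely, $X_t>0$ for all $t<\tau_d$ such that $q_t>0$.
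\end{lemm}

\begin{proof}
Suppose not. By absorption and right-continuity, there are rationals $t_0<t_1<t_2$ such that $D=\{X_{t_0}=0\}$ meets $\{q_{t_2}>0,\ \tau_d>t_2\}$ with positive probability. We have $C=0$ on $D\times[t_0,\infty)$. Since $v(x)$ is finite, so is $U(0)$.

Define $\bar q$ by replacing $q_t$, on $D\times[t_0,\infty)$, with $\E[q_t\mid\hat\F_{t_0}]$. In other words, integrate out the increments of $Z$ after $t_0$. By the product structure, $\bar q$ is adapted, right-continuous, and non-increasing. The times $\tau_d$ and $T_j$ are $\G$-measurable and $F(q,0)=qU(0)$, so $(\bar q,C)$ has the same $W$ and $\psi_j$ as $(q,C)$. The event $D'=D\cap\{\bar q_{t_2}>0,\ \tau_d>t_2\}$ belongs to $\hat\F_{t_0}$ and has positive probability.

Invest one extra dollar with exposure $\pi$ equal to $n$ times its current value during $(t_0,t_1]$, and risklessly otherwise. At time $t_1$ it is worth at least
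\[
N=\exp\left(n(Z_{t_1}-Z_{t_0})-\tfrac12n^2(t_1-t_0)+n\int_{t_0}^{t_1}\theta_t\,dt\right).
\]
Hence $C'=N\one_D\one_{[t_1,t_2)}/(t_2-t_1)$ belongs to $\A(1)$. By \eqref{eq:Lip} and Fatou's lemma,
\[
L\ge\liminf_{\eps\downarrow0}\frac{W(\bar q,C+\eps C')-W(\bar q,C)}{\eps}\ge U'(0+)\,\E[N\one_{D'}]=U'(0+)\,\E\left[e^{n\int_{t_0}^{t_1}\theta_t\,dt}\one_{D'}\right].
\]
The right side tends to infinity with $n$, a contradiction.
\end{proof}

Next we shift the Brownian path and compensate by the Girsanov density, a device familiar from \cite{B81}. In our market this preserves expectations and produces an extra income.

\begin{lemm}\label{lem:tilt}
Let $h,k\ge0$ be bounded predictable processes, and put
\[
M_t=\exp\left(\int_0^th_s\,dZ_s-\tfrac12\int_0^th_s^2\,ds\right),\qquad\Theta(e,z)=\left(e,\ z-\int_0^\cdot h_s(e,z)\,ds\right).
\]
Write $\xi^\Theta=\xi\circ\Theta$. Suppose that $M$ lies between two positive constants and that $h=k^\Theta$.
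\begin{enumerate}
\item[(a)] $M$ is a bounded $\{\hat\F_t\}$-martingale, and $\E[M_\infty\xi^\Theta]=\E\xi$ for every integrable $\xi$.
\item[(b)] If $X$ finances $C$ from $x$, then $MX^\Theta$ finances $M(C+\theta kX)^\Theta$ from $x$.
\end{enumerate}
\end{lemm}

\begin{proof}
The process $M$ is a bounded $\{\hat\F_t\}$-local martingale with $M_0=1$. So $\mathbb Q=M_\infty\P$ is equivalent to $\P$ and agrees with it on $\G$. By Girsanov's theorem, $Z^\Theta$ is an $\{\hat\F_t\}$-Brownian motion under $\mathbb Q$, and in particular it is independent of $\G$. Thus $\Theta$ carries $\mathbb Q$ to $\P$, which is (a).

Since $Z^\Theta=Z-\int h\,dt$ and $Z=(Z+\int k\,dt)^\Theta$, we have $\Theta^{-1}\F_t=\F_t$ up to null sets. Composition with $\Theta$ therefore commutes with stochastic integration, and the resulting integrals are the same under $\mathbb Q$ and $\P$. The processes $r$, $\theta$, and $R$ are unchanged by $\Theta$, so
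\[
dX^\Theta=(rX^\Theta-C^\Theta)\,dt+\pi^\Theta\left((\theta-h)\,dt+dZ\right)+\eta^\Theta\cdot dR.
\]
Because $[Z,R]=0$, we have $d[M,X^\Theta]=Mh\pi^\Theta dt$. The product rule gives
\[
d(MX^\Theta)=\left[rMX^\Theta-M(C^\Theta+\theta hX^\Theta)\right]dt+M(\pi^\Theta+hX^\Theta_-)(\theta\,dt+dZ)+M\eta^\Theta\cdot dR,
\]
which is (b).
\end{proof}

\begin{lemm}\label{lem:pure}
Let $(q,C)$ be an optimal plan, and let $\rho=\inf\{t:q_t<1\}$. Almost surely, $q=\one_{[0,\rho)}$ on $[0,\tau_d)$.
\end{lemm}

\begin{proof}
Let $X$ finance $C$, and suppose that $\P(\rho<\tau_d,\ q_\rho>0)>0$. By right-continuity, Lemma~\ref{lem:pos}, absorption, and \eqref{eq:theta}, there is $\kappa\in(0,1)$ for which
\[
\Gamma=\left\{\rho+2\kappa<\tau_d,\quad q_{\rho+2\kappa}\ge\kappa,\quad\theta X\ge\kappa\text{ on }[0,\rho+2\kappa],\quad\int_0^{\rho+2\kappa}C_t\,dt\le\frac1\kappa\right\}
\]
has positive probability. Fix $a\in(0,1)$ such that $\P(\sup_{t\le a}|Z_t|\ge1)\le\P(\Gamma)/4$.

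Let $0<\eps<\kappa/2$ and $s=\rho+\eps$. On $\{\rho<\infty\}$ we have $q_{s-}<1$. We can therefore choose $\delta\in(0,1)$, depending on $\eps$, so that
\[
D=\{\rho<\infty,\ (1+4\delta)q_{s-}\le1\}\in\F_s\qquad\text{satisfies}\qquad\P(\Gamma\setminus D)\le\P(\Gamma)/4.
\]

\emph{Step 1: The shift.} On $\{\rho<\infty\}$ let
\begin{align*}
s'&=(s+\eps)\wedge\inf\{t\ge s:|Z_t-Z_s-\eps^{-1/2}(t-s)|\ge\sqrt\eps\},\\
s''&=(s+\eps)\wedge\inf\{t\ge s:|Z_t-Z_s|\ge\sqrt\eps\}.
\end{align*}
Set $h=\eps^{-1/2}\one_D\one_{(s,s']}$ and $k=\eps^{-1/2}\one_D\one_{(s,s'']}$, and define $M$ and $\Theta$ as in Lemma~\ref{lem:tilt}. On $D$, for $t\in[s,s']$,
\[
\log M_t=\eps^{-1/2}\left(Z_t-Z_s-\eps^{-1/2}(t-s)\right)+\frac{t-s}{2\eps}\in[-1,\tfrac32].
\]
Hence $1/3\le M\le5$, and by Girsanov's theorem the law of $\Theta$ is equivalent to $\P$. Also, $M$ is constant from time $\rho+2\eps$ on.

The map $\Theta$ is the identity off $D$ and does not alter the path before $s$. So $q^\Theta=q$ on $[0,s)$, which gives $\rho^\Theta=\rho$ and $\one_D^\Theta=\one_D$. It follows that $(s'')^\Theta=s'$ on $D$. Thus $h=k^\Theta$, and Lemma~\ref{lem:tilt} applies.

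\emph{Step 2: A gain of order $\sqrt\eps$.} Let
\[
A=\left\{\int_0^\infty\theta_tk_tX_t\,dt\ge a\kappa\sqrt\eps\right\}\in\F_{\rho+2\eps},\qquad C^+=C+\frac{a\sqrt\eps}{15}\,\one_A\one_{[\rho+\kappa,\rho+2\kappa)}.
\]
The extra income $M(\theta kX)^\Theta$ of Lemma~\ref{lem:tilt}(b) is received before time $\rho+\kappa$, and on $\Theta^{-1}A$ it totals at least $a\kappa\sqrt\eps/3$. The stream $M(C^+-C)^\Theta$ vanishes off $\Theta^{-1}A$, starts at $\rho+\kappa$, and totals at most $a\kappa\sqrt\eps/3$. Since $r\ge0$, saving the former in the riskless asset pays for the latter. Therefore
\begin{equation}\label{eq:fin}
M(C^+)^\Theta\in\A(x).
\end{equation}

By the strong Markov property and scaling, $\P(\rho<\infty,\ s''-s<a\eps)\le\P(\Gamma)/4$. Since $A$ contains $\Gamma\cap D\cap\{s''-s\ge a\eps\}$, we get $\P(A\cap\Gamma)\ge\P(\Gamma)/2$. On $\Gamma$, we have $C\le2/\kappa^2$ on at least half of $[\rho+\kappa,\rho+2\kappa)$, and there $C^+/q\le3/\kappa^3$. Concavity of $U$ now gives
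\begin{equation}\label{eq:gain}
W(q,C^+)\ge v(x)+\gamma\sqrt\eps,\qquad\gamma:=\frac{a\kappa\,\P(\Gamma)}{60}\,U'_+(3/\kappa^3)>0,
\end{equation}
where $U'_+$ is the right derivative. The constant $\gamma$ depends on neither $\eps$ nor $\delta$.

\emph{Step 3: Restoring monotonicity at a cost of order $\eps$.} Put $p=(1-\delta)q+\delta Mq^\Theta$. Before $s$, and off $D$, we have $p=q$. On $D$, from $s$ on, we have $p\le(1+4\delta)q_{s-}\le1$. Thus $p\le1$, but $p$ need not be monotone. Let $\bar M_t=5$ for $t<\rho+2\eps$ and $\bar M_t=M_t$ afterwards, and define
\[
\hat q=1\wedge\left((1-\delta)q+\delta\bar Mq^\Theta\right),\qquad\hat C=(1-\delta)C+\delta M(C^+)^\Theta+(\hat q-p).
\]
The process $\hat q$ is adapted, right-continuous, and non-increasing. Since $p=\hat q=1$ before $\rho$,
\[
0\le\hat q-p\le5\delta\,\one_{[\rho,\rho+2\eps)}.
\]
By \eqref{eq:fin}, $(\hat q,\hat C)$ is a plan with capital $x+10\delta\eps$. Each $T_j$ is an $\{\hat\F_t\}$-stopping time unchanged by $\Theta$, so Lemma~\ref{lem:tilt}(a) gives
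\[
\E\,\hat q_{T_j-}\ge(1-\delta)\,\E\,q_{T_j-}+\delta\,\E\left[M_{T_j}q^\Theta_{T_j-}\right]=\E\,q_{T_j-}.
\]
Hence the new plan satisfies every constraint. By superadditivity and homogeneity,
\[
F(\hat q,\hat C)\ge(1-\delta)F(q,C)+\delta M\,F(q,C^+)^\Theta+(\hat q-p)U(1).
\]
Integrate over $[0,\tau_d)$ and use \eqref{eq:Lip}, Lemma~\ref{lem:tilt}(a), and \eqref{eq:gain}:
\[
v(x)+10L\delta\eps\ge W(\hat q,\hat C)\ge v(x)+\delta\gamma\sqrt\eps-10\delta\eps|U(1)|.
\]
So $\gamma\le10(L+|U(1)|)\sqrt\eps$, which is false for small $\eps$.
\end{proof}

\subsection{Existence, Uniqueness, and Lagrange Multipliers}

We identify two strategies if they have the same $\tau\wedge\tau_d$ and, before that time, the same wealth and almost everywhere the same consumption.

\begin{thm}\label{thm:main}
In the model of Section 2.1, assume (A1)--(A3) and let $x>0$.
\begin{enumerate}
\item[(a)] For any family of constraints \eqref{eq:con}, a unique strategy maximizes \eqref{eq:W} subject to them, and its value is $v(x)$. If $\sup U>0$, it has $\tau=\tau_0$ on $\{\tau<\tau_d\}$.
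\item[(b)] Let $\J$ be finite. For every $P\in(-\infty,0]^{\J}$, a unique strategy maximizes
\begin{equation}\label{eq:pen}
\E\int_0^{\tau\wedge\tau_d}U(c_t)\,dt+\sum_jP_j\,\P(\tau<T_j)
\end{equation}
without constraints. If all $\varphi_j>0$, there is a $P$ for which this is the strategy in (a), with $P_j=0$ for every constraint that does not bind.
\item[(c)] For a single constraint $\P(\tau<T)\le\varphi$, let $\Psi(P)$ be the value of $\P(\tau<T)$ under the maximizer of \eqref{eq:pen}. Then $\Psi$ is continuous and non-decreasing on $(-\infty,0]$, and $\Psi(-\infty)=0$. If $\Psi(P)=\varphi$, that maximizer is the strategy in (a).
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take an optimal plan $(q,C)$ from Lemma~\ref{lem:relaxed} and a wealth process that finances $C$. Follow its portfolio and consume $C$ until $\tau=\rho\wedge\tau_0$. By Lemmas~\ref{lem:pos} and~\ref{lem:pure}, $q=\one_{[0,\tau)}$ on $[0,\tau_d)$. Since $T_j\le\tau_d$, this strategy satisfies \eqref{eq:con} and has value $v(x)$. It is optimal because every strategy gives a plan. The statement about $\tau_0$ is Remark~\ref{rem:vol}.

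Consider two optimal strategies. The average of their plans is an optimal plan, so by Lemma~\ref{lem:pure} its first component never equals $1/2$ before $\tau_d$. Hence $\tau^1\wedge\tau_d=\tau^2\wedge\tau_d$. Strict concavity of $U$ gives $c^1=c^2$ almost everywhere before this time.

Now fix $t$. On $\{t<\tau^1\wedge\tau^2,\ X^1_t>X^2_t\}$, the investor can switch at time $t$ from the first strategy to the second and consume the surplus at a constant rate during $[t,(t+1)\wedge\tau^2)$. This preserves $\tau\wedge\tau_d$, and it strictly raises $W$ unless the event meets $\{t<\tau_d\}$ in a null set. By symmetry and right-continuity, $X^1=X^2$ before $\tau^1\wedge\tau_d$.

(b) By Lemma~\ref{lem:relaxed}, some plan maximizes $W+P\cdot\psi$. Because $P\le0$, any such plan $(q,C)$ is optimal for the thresholds $\psi_j(q)$. So Lemmas~\ref{lem:pos} and~\ref{lem:pure} apply to it. The maximizing plans form a convex set, and existence and uniqueness follow as in (a).

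Write $w(\varphi)$ for $v(x)$ as a function of $\varphi\in[0,\infty)^{\J}$. It is finite, concave, and non-decreasing, so at an interior point $\varphi$ it has a supergradient $-P\ge0$. Let $(q^*,C^*)$ be the plan of the strategy in (a). For every plan $(q,C)$ with capital $x$,
\[
W(q,C)+P\cdot\psi(q)\le w(\psi(q))+P\cdot\psi(q)\le w(\varphi)+P\cdot\varphi\le W(q^*,C^*)+P\cdot\psi(q^*).
\]
Thus that strategy maximizes \eqref{eq:pen}. Taking $(q,C)=(q^*,C^*)$ gives $P_j(\varphi_j-\psi_j(q^*))=0$ for each $j$.

(c) As in \cite{BY08}, adding the optimality inequalities for $P$ and $P'$ gives $(P-P')(\Psi(P)-\Psi(P'))\ge0$. If $0<\varphi<\Psi(0)$, the multiplier from (b) is not zero, so $\Psi(P)=\varphi$. The range of the monotone function $\Psi$ therefore lies between $(0,\Psi(0)]$ and $[0,\Psi(0)]$. Hence $\Psi$ has no jumps and $\Psi(-\infty)=0$. Finally, suppose $\Psi(P)=\varphi$, and let $W^P$ be the utility of the maximizer. Any strategy that satisfies the constraint has $W+P\varphi\le W+P\,\P(\tau<T)\le W^P+P\varphi$.
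\end{proof}

\begin{rem}
By part (c), the bisection search of \cite{BY08} remains valid in this generality. If $0<\varphi<\Psi(0)$, it converges to a root of $\Psi(P)=\varphi$, each step being an unconstrained problem. If $\varphi\ge\Psi(0)$, one takes $P=0$.
\end{rem}

\begin{rem}
Existence can fail if $\theta=0$, or if the coefficients depend on $Z$. Take the Brownian filtration, $d=0$, $U=\log$, $x=1/2$, an independent exponential lifetime with rate $1$, and the constraint $\P(\tau<\tau_d)=\E e^{-\tau}\le1/2$. Let
\[
dg_t=-\theta_t\,dZ_t,\qquad g_0=\tfrac12,\qquad r_t=1+g_t-\tfrac12\theta_t^2,
\]
with either $\theta\equiv0$ or $\theta_t=g_t(1-g_t)$. In both cases $0<g<1$ and $1\le r\le2$, and the market is complete. In the second case $\theta$ satisfies \eqref{eq:theta}.

Put $A_t=\int_0^tg_s\,ds$ and $\bar c_t=e^{-t}/H_t=\exp(A_t-g_t+\frac12)$, with $H$ as in \eqref{eq:H}. Conditions (A1) and (A3) hold, and (A2) follows from $\log^+c\le\log^+(\bar c/y)+yc/\bar c$ for all $y>0$. From $\log c\le\log\bar c+c/\bar c-1$ and $\E\int_0^\infty H_tc_t\,dt\le x$, every strategy satisfying the constraint has
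\[
W\le x+\E\int_0^\tau e^{-t}\left(A_t-g_t-\tfrac12\right)dt=\tfrac12\E e^{-\tau}-\E\left[e^{-\tau}A_\tau\right]\le\tfrac14,
\]
where $e^{-\tau}A_\tau=0$ if $\tau=\infty$. Equality would require $\tau\in\{0,\infty\}$ and $\P(\tau=0)=1/2$, which is impossible because $\F_0$ is trivial.

On the other hand, let $\tau=\eps$ on an $\F_\eps$-event of probability $e^\eps/2$, and $\tau=\infty$ otherwise. Then $\bar c\one_{[0,\tau)}$ costs exactly $x$, its wealth is positive before $\tau$, the constraint holds, and $W\ge1/4-\eps$. So the supremum is $1/4$ and is not attained.
\end{rem}

\subsection{The Black--Scholes Market with Arbitrary Mortality}

Suppose now that every $\G_t$ is trivial, $d=0$, and $r,\sigma,\theta$ are positive constants. Then $C\in\A(x)$ exactly when its cost $\E\int_0^\infty H_tC_t\,dt$ is at most $x$. Write
\[
G(t)=\P(\tau_d>t),\qquad G_j(t)=\P(T_j>t),\qquad\zeta=\inf\{t:G(t)=0\}\in(0,\infty].
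\]
For an upper semicontinuous $b:(0,\infty)\to[-\infty,\infty]$, let
\[
\tau_b=\inf\{t>0:Z_t\le b(t)\}.
\]
This is the first time the stock price is at or below a deterministic curve.

Finding $b$ from the law of $\tau_b$ is the inverse first-passage problem; see \cite{A80}, \cite{CCCS}, and \cite{EJ16}. \cite{BEES} showed that barriers solve stopping problems with a prescribed law. The next lemma belongs to that theory, and we prove it only to have a version without moment conditions. The discretization is Anulova's, and stochastic ordering is used in this setting by \cite{KK23}.

\begin{lemm}\label{lem:barrier}
For each probability measure $\nu$ on $(0,\infty]$ there is an upper semicontinuous $b$ such that $\tau_b$ has law $\nu$ and
\[
\E[f(Z_t);\ \tau>t]\le\E[f(Z_t);\ \tau_b>t]
\]
whenever $\tau$ is a stopping time with law $\nu$, $\nu(\{t\})=0$, and $f$ is non-decreasing with $f(Z_t)$ integrable.
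\end{lemm}

\begin{proof}
Let $t_i=i/n$ and $\tau^n=\inf\{t_i:i\ge1,\ Z_{t_i}\le b_{n,i}\}$. Since $Z_{t_i}$ has no atoms, we can choose $b_{n,i}\in[-\infty,\infty]$ successively so that $\P(\tau^n>t_i)=\nu(t_i,\infty]$. We claim that, for all $t$ and $z$,
\begin{equation}\label{eq:order}
\P(Z_t>z,\ \tau>t)\le\P(Z_t>z,\ \tau^n>t).
\end{equation}
This is clear at $t=0$. If it holds at $t_i$, it extends to non-negative non-decreasing functions of $Z_{t_i}$. For $t\in[t_i,t_{i+1}]$, the Markov property then gives
\[
\P(Z_t>z,\ \tau>t)\le\P(Z_t>z,\ \tau>t_i)\le\P(Z_t>z,\ \tau^n>t_i).
\]
For $t<t_{i+1}$ this is \eqref{eq:order}. At $t=t_{i+1}$, the right side of \eqref{eq:order} is the smaller of $\P(Z_t>z,\ \tau^n>t_i)$ and $\nu(t,\infty]$, and both dominate the left side. This proves the claim.

In the compact space $[0,\infty]\times[-\infty,\infty]$, let $\mathcal K_n$ be the closure of
\[
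\{(t,z):z=-\infty\}\cup\{(t_i,z):i\ge1,\ z\le b_{n,i}\}.
\]
Pass to a subsequence along which $\mathcal K_n\to\mathcal K$ in the Hausdorff metric, and let $b(t)=\max\{z:(t,z)\in\mathcal K\}$. This function is upper semicontinuous.

For rationals $0<t'<t''$, the minimum of $Z-b$ over $[t',t'']$ is $Z_{t'}$ plus an independent extended-real variable. Almost surely, then, none of these minima is zero. On such a path, $\tau_b<t''$ implies $Z_t<b(t)$ for some $t\in(0,t'']$. Approximating $(t,b(t))$ by points of $\mathcal K_n$ gives $\limsup_n\tau^n\le t$. Hence $\limsup_n\tau^n\le\tau_b$.

Conversely, if $t\in(0,\infty)$ is a limit point of $\tau^n$, then $(t,Z_t)\in\mathcal K$, so $\tau_b\le t$. All limit points of $\tau^n$ therefore lie in $\{0,\tau_b\}$. Since $\sup_n\P(\tau^n\le t)\le\nu(0,t]\to0$ as $t\downarrow0$, it follows that $\tau^n\to\tau_b$ in probability in $[0,\infty]$.

Thus $\tau_b$ has law $\nu$, and \eqref{eq:order} holds with $\tau_b$ in place of $\tau^n$ when $\nu(\{t\})=0$. The two measures being compared have equal mass, so the inequality extends to every integrable non-decreasing $f$.
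\end{proof}

\begin{thm}\label{thm:BS}
In the market of this subsection, assume (A2). Suppose that the constraints exclude immediate bankruptcy, that is, $\varphi_j<G_j(0)$ for some $j$.
\begin{enumerate}
\item[(a)] There are $y>0$ and an upper semicontinuous $b$ such that the optimal strategy is
\begin{equation}\label{eq:sol}
\tau^*=\tau_b\wedge\zeta,\qquad c^*_t=I\left(\frac{yH_t}{G(t)}\right)\one_{\{t<\tau^*\}},\qquad X^*_t=\frac1{H_t}\,\E\left[\int_t^\infty H_sc^*_s\,ds\,\Big|\,\F_t\right].
\end{equation}
Moreover, $\tau^*$ is the first zero of $X^*$, so bankruptcy is never voluntary.
\item[(b)] Let $\J$ be finite and all $\varphi_j>0$, and let $P$ be as in Theorem~\ref{thm:main}(b). Then $y$ can be chosen so that $\tau^*$ maximizes, over all stopping times,
\[
\Lambda(\tau,y)=\E\left[\int_0^{\tau\wedge\zeta}G(t)\,\tilde U\left(\frac{yH_t}{G(t)}\right)dt+\sum_jP_jG_j(\tau)\right].
\]
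\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $c^y_t=I(yH_t/G(t))$ for $t<\zeta$, and $c^y_t=0$ afterwards. We first check that $c^y$ has finite cost. The cost $x_n$ of $c^y\one_{\{c^y\le n\}}$ is at most $n/r$. On $[0,\zeta)$, the definition of $I$ gives
\[
f^y_t:=G(t)\,\tilde U(yH_t/G(t))=G(t)U(c^y_t)-yH_tc^y_t\ge G(t)U(1)-yH_t.
\]
Hence $u(x_n)\ge yx_n-y/r-|U(1)|\,\E\tau_d$ whenever $x_n>0$, and (A2) shows that $x_n$ is bounded. The same display then shows that $f^y$ is $dt\,d\P$-integrable on $[0,\zeta)$.

By the definition of $\tilde U$, every $c\in\A(x)$ and every stopping time $\tau$ satisfy
\begin{equation}\label{eq:weak}
W(\one_{[0,\tau)},c)\le xy+\E\int_0^{\tau\wedge\zeta}f^y_t\,dt.
\end{equation}
Equality holds exactly when $c=c^y\one_{[0,\tau)}$ almost everywhere and its cost is $x$.

Let $\tau$ be the ruin time of an optimal strategy, and let $\nu$ be its law. Since $\F_0$ is trivial and $\tau\equiv0$ is excluded, $\tau>0$ almost surely. Take $b$ from Lemma~\ref{lem:barrier}. By dominated and monotone convergence, the cost of $c^y\one_{[0,\tau_b)}$ is continuous in $y$, with limits $\infty$ at $0$ and $0$ at $\infty$. Choose $y$ so that it equals $x$, and define $\tau^*$, $c^*$, and $X^*$ by \eqref{eq:sol}.

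Since $f^y_t$ is a non-decreasing function of $Z_t$, \eqref{eq:weak} and Lemma~\ref{lem:barrier} give
\[
v(x)\le xy+\E\int_0^{\tau\wedge\zeta}f^y_t\,dt\le xy+\E\int_0^{\tau^*}f^y_t\,dt=W(\one_{[0,\tau^*)},c^*).
\]
Also $\P(\tau^*<T_j)=\int G_j\,d\nu=\P(\tau<T_j)$, because $T_j\le\zeta$. So $(\one_{[0,\tau^*)},c^*)$ is an optimal plan.

By martingale representation, $X^*$ finances $c^*$ from $x$, and it vanishes from $\tau^*$ on. By Lemma~\ref{lem:pos}, it is positive before $\tau^*\wedge\tau_d$. Since $\tau_d$ is independent of $Z$ and $G>0$ on $[0,\zeta)$, it is positive before $\tau^*$. Thus \eqref{eq:sol} is an optimal strategy, and it is the only one by Theorem~\ref{thm:main}.

(b) Let $V(x')$ be the supremum of $W+P\cdot\psi$ over plans with capital $x'$. This function is finite and concave, and $V(x+1)>V(x)$ because $\tau^*>0$. So it has a supergradient $y'>0$ at $x$. Given a stopping time $\tau$, let $x'$ be the cost of $c^{y'}\one_{[0,\tau)}$. For every $x''>x'$,
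\[
\Lambda(\tau,y')+x'y'\le V(x'')\le V(x)+y'(x''-x).
\]
Let $x''\downarrow x'$ and apply \eqref{eq:weak} to $(\tau^*,c^*)$:
\[
\Lambda(\tau,y')\le V(x)-xy'\le\Lambda(\tau^*,y').
\]
For $\tau=\tau^*$ this forces equality in \eqref{eq:weak}. Hence $c^*=c^{y'}\one_{[0,\tau^*)}$, and we may take $y=y'$.
\end{proof}

\begin{rem}
Consider the model of \cite{BY08}, with the single constraint $\P(\tau<\tau_d)\le\varphi$. By Remark~\ref{rem:ass}, both theorems apply. For $0<\varphi<1$, they show that the optimal strategy has $\tau=\tau_0$ and is the unique maximizer of
\[
\E\left[\int_0^{\tau_0}e^{-\beta t}U(c_t)\,dt+Pe^{-\beta\tau_0}\right]
\]
for some $P\le0$. It is therefore the feedback strategy of \cite{KLSS}. The same holds for $\varphi=0$ when $U(0)$ is finite, with $P=\min\{0,U(0)/\beta\}$, since replacing $q$ by $1$ then cannot lower $W+P\psi$. This recovers Theorem 3.1 of \cite{BY08} and adds uniqueness. When $\varphi=0$ and $U(0)=-\infty$, we make no claim about a multiplier, but part (a) of each theorem still holds.
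\end{rem}

\end{document}
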